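\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=30mm]{geometry}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\hh}{\hat h}

\begin{document}

\title{\Large Which Structure Maps Determine Kolmogorov Complexity?\\
A Trichotomy for Smooth Maps on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kolmogorov complexity of a number or a point depends on how it is encoded.
Ishikawa proposed to remove this arbitrariness by measuring information relative to the maps that give a space its structure.
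We ask when such maps determine Kolmogorov complexity itself.
We answer the question for every finite set of computable $C^3$ maps on $[-1,1]$ that includes subtraction and the constant $1$.

Take any injective encoding, computable or not, of the numbers with $n$ binary places, and regard $n$ as given.
Suppose that each code has complexity at most $n+c$, and that each map can be carried out on the codes with $c$ bits of advice, which may depend on the arguments.
There are exactly three cases.
If some map is not affine, then every number and its code can be obtained from each other with $O(c)$ bits.
If all the maps are affine and some slope is transcendental, the number of bits is still bounded independently of $n$, but the best bound is superlinear in $c$.
If all the maps are affine with algebraic slopes, there is no bound once $c$ is large.
It follows that difference, length, and scalar multiplication determine the complexity of points in the Euclidean plane, under similar assumptions and given the codes of the two coordinate vectors.
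\end{abstract}

\section{Introduction}

How much information is in a point?
The usual answer is to fix a resolution, write the coordinates in binary, and take the Kolmogorov complexity of the resulting string.
The invariance theorem says that the answer hardly depends on the universal machine.
It does not justify the other choice we made, that of binary coordinates.
Our aim is to find out when this second choice is forced by the space itself.

\subsection{Is the Encoding Arbitrary?}

Ishikawa \cite[\S1.1]{Ishikawa} pressed this objection.
Any encoding can be followed by a permutation of the strings, and the permutation can make any object simple.
So the complexity of an object has no meaning until we have a reason to prefer some encodings to others.
He observed that a space comes with \emph{structure maps}: for the Euclidean plane, the difference of points, the length of a vector, scalar multiplication, and constants.
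He then set encodings aside and built a new measure of information from these maps.

His argument suggests another question.
The structure maps may themselves be a reason to prefer some encodings, namely those in which the maps are simple.
If all such encodings agree, then Kolmogorov complexity is already a property of the structured space.
We show that they agree for some structures and not for others, and we locate the boundary.

\subsection{Desiderata}

We ask three things of an encoding of the numbers with $n$ binary places.
\begin{enumerate}[I.]
\item Faithful: different numbers have different codes.
\item Economical: each code has complexity at most $n+c$.
\item Compatible: the code of a value of a structure map has complexity at most $c$, given the codes of its arguments.
\end{enumerate}
The third condition expresses the idea that applying a structure map creates almost no information.
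It is much weaker than computability of the map, since a different short program may be used for every choice of arguments.
The encoding need not be computable or continuous, and the encodings at different resolutions need not be related.

\subsection{Related Work}

The closest earlier results concern exactly computable operations.
Mal'cev \cite{Malcev} showed that a finitely generated algebra has essentially at most one computable presentation.
Hertling \cite{Hertling} proved a counterpart for the real numbers, with the field operations, the order, and a limit operation.
In the finitely generated case one translates between presentations by evaluating terms.
Here this fails: each operation costs up to $c$ bits, and the number of operations needed to reach a typical number grows with $n$.

Levin \cite[\S1.3]{Levin} characterized complexity up to a constant factor, assuming invariance under all partial recursive isomorphisms.
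Monta\~na and Pardo \cite{MP} and Ziegler and Koolen \cite{ZK} avoid encodings by using machines over the reals; their measure is essentially transcendence degree.
We measure the disagreement of two encodings by the information distance of \cite{BGLVZ}.

Our proofs borrow several ideas.
The greedy enumeration in Lemma~\ref{lem:compare}, and parts (i) and (iii) of Lemma~\ref{lem:count}, follow Romashchenko's treatment of clusters \cite{Rom}.
Passing from most points to all points is the self-correction of \cite{BLR}.
Studying an approximate homomorphism through the sumsets of its graph follows Gowers \cite{Gowers}.
That the approximate multipliers of a set behave like a ring is a standard sum--product argument \cite{BKT,TV}, and the last step of Proposition~\ref{prop:curved} is the doubling argument of Hyers \cite{Hyers}.
The difference between algebraic and transcendental $\xi$ is known for the size of $A+\xi A$ when $A\subset\R$ is finite \cite{KL,CL}, and the boxes of monomials in Lemma~\ref{lem:tensor} resemble the examples there.

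\subsection{Overview of the Results}

Consider finitely many computable $C^3$ maps on $[-1,1]$, including subtraction and the constant $1$.
Let $D(c)$ be the supremum, over all resolutions and all encodings satisfying I--III, of the information distance between a number and its code.
Theorem~\ref{thm:main} gives the following classification.
\begin{center}
\begin{tabular}{l|l}
structure maps & $D(c)$ for large $c$\\ \hline
some map is not affine & $\Theta(c)$\\
all affine, some slope transcendental & finite, with $D(c)/c\to\infty$\\
all affine, all slopes algebraic & infinite
\end{tabular}
\end{center}
The first line is an invariance theorem for encodings.
Since it is linear in $c$, it applies at constant, logarithmic, and $o(n)$ precision alike.

The upper bounds rest on one observation.
An economical encoding takes up a large part of the supply of short codes.
It must therefore overlap heavily with one of a few encodings that we can find by search.
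The overlap is an approximate symmetry of the structure, and the main work is to show that such symmetries are trivial.

Section~\ref{sec:def} gives the definitions and Section~\ref{sec:ex} two examples.
Section~\ref{sec:main} states the theorem and reduces its upper bounds to two propositions, which are proved in Section~\ref{sec:sym}.
Section~\ref{sec:hide} proves the lower bounds, and Section~\ref{sec:disc} discusses the result.

\section{Encodings Relative to Structure Maps}\label{sec:def}

\subsection{Definitions}

We write $C(u\mid v)$ for plain conditional Kolmogorov complexity.
Let $G_n=2^{-n}\Z\cap[-1,1]$.
Inside a complexity, an element of $G_n$ stands for its binary notation.

\begin{defn}
A \emph{structure} is a finite set $\M$ consisting of $\sub(x,y)=x-y$, the constant $1$, and any further $C^3$ maps $\varphi:[-1,1]^k\to[-1,1]$, where $k\ge0$ depends on $\varphi$.
Each further map comes with rounded versions $\varphi_n:G_n^k\to G_n$, computable uniformly in $n$, such that $|\varphi_n-\varphi|\le2^{-n}$.
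Subtraction and the constant $1$ are not rounded, and subtraction is used only when its value lies in $G_n$.
\end{defn}

The \emph{slopes} of an affine map $b+\sum_i\xi_ix_i$ are the numbers $\xi_i$.

\begin{defn}
Let $c\ge1$ be an integer.
An injection $f:G_n\to\{0,1\}^*$ is a \emph{$c$-admissible encoding} for $\M$ if
\begin{align*}
C(f(x)\mid n)&\le n+c,\\
C\bigl(f(\varphi_n(x_1,\dots,x_k))\mid f(x_1),\dots,f(x_k),n\bigr)&\le c
\end{align*}
for every $x\in G_n$, every $\varphi\in\M$, and all arguments of $\varphi_n$.
\end{defn}

\begin{defn}
The \emph{ambiguity} $D_\M(c)$ is the supremum of
\[
\max\{C(f(x)\mid x,n),\;C(x\mid f(x),n)\}
\]
over all $n$, all $c$-admissible encodings $f$ of $G_n$, and all $x\in G_n$.
It is $0$ if there are no such encodings.
\end{defn}

The function $D_\M$ is nondecreasing.
If $D_\M(c)$ is finite, then all $c$-admissible encodings give each tuple of fixed length the same complexity, given $n$, up to $O(D_\M(c)+1)$.

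\subsection{Notations}

\begin{enumerate}[i)]
\item We put $N=2^n$, $\rho=1/N$, and $G=G_n$. From now on, $n$ is tacitly part of the condition of every complexity.
\item We write $u\preceq v$ for $C(u\mid v)=O(c)$, and call $u$ \emph{simple} if $C(u)=O(c)$. The constants do not depend on $n$, on the encoding, or on variable points. Unless we say otherwise, they do not depend on $c$.
\item The fractional part of a real number $t$ is $\{t\}\in[0,1)$.
\item For sets, $A+B$ and $A-B$ are the sets of sums and differences, and $kA=A+\dots+A$ with $k$ summands.
\end{enumerate}

\section{Examples}\label{sec:ex}

\subsection{Padding}\label{ex:pad}

Let $f(x)$ be the binary notation of $x$ followed by $\lfloor c/2\rfloor$ arbitrary bits, chosen separately for each $x$.
The extra bits of a result can be supplied as advice, so $f$ is $c$-admissible for any given structure once $c$ is large.
Hence $D_\M(c)\ge\lfloor c/2\rfloor$ for large $c$.

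\subsection{A Secret Multiplier}

Let $\M=\{\sub,1\}$.
Choose an odd positive integer $a<N$ and put
\[
f(x)=(\lfloor x\rfloor,\;aNx\bmod N).
\]
To subtract, we subtract the second entries modulo $N$ and supply the first entry as advice.
This requires no knowledge of $a$, so $f$ is $O(1)$-admissible.
But $f(\rho)=(0,a)$, and for some $a$ this has complexity at least $n-1$ given $\rho$.
Thus subtraction alone does not determine complexity.

\section{Relation to Binary Notation}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\M$ be a structure.
\begin{enumerate}[\rm(a)]
\item If some map in $\M$ is not affine, then $D_\M(c)=\Theta(c)$ as $c\to\infty$.
\item If all the maps are affine and some slope is transcendental, then $D_\M(c)$ is finite for every $c$, and $D_\M(c)/c\to\infty$.
\item If all the maps are affine with algebraic slopes, then $D_\M(c)=\infty$ for all large $c$.
\end{enumerate}
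\end{thm}

The lower bound in (a) was shown in \ref{ex:pad}.
In this section we prove the upper bounds in (a) and (b).
Both complexities in the definition of $D_\M$ are at most $n+c+O(1)$, so we may assume that $n$ is large.

\subsection{Consequences of Subtraction}

\begin{lem}\label{lem:count}
Let $a\ge1$ be an integer and $0<\delta\le1$.
\begin{enumerate}[\rm(i)]
\item If at least $2^{n-a}$ strings $w$ satisfy $C(w)\le n+a$ and $C(u\mid v,w)\le a$, then $C(u\mid v)=O(a)$.
\item All but at most $N/8$ strings $u$ have the following property: if $C(w)\le n+a$ and $C(u\mid w)\le a$, then $C(w\mid u)=O(a)$.
\item Among $\lceil2/\delta\rceil$ subsets of density at least $\delta$ in a finite set, two have an intersection of density at least $\delta^2/4$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Given $v$ and $a$, we can enumerate all such $u$.
There are at most $2^{n+a+1}2^{a+1}/2^{n-a}=2^{3a+2}$ of them.

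(ii) The pairs $(w,u)$ satisfying the two inequalities can be enumerated, and there are at most $2^{n+2a+2}$ of them.
So at most $N/8$ strings $u$ have more than $2^{2a+5}$ partners $w$.

(iii) Otherwise, inclusion--exclusion would give the union a density greater than $1$.
\end{proof}

Let $f$ be $c$-admissible.
Since $0=1-1$ and $x+y=x-(0-y)$, the code $f(0)$ is simple and $f(x+y)\preceq(f(x),f(y))$ whenever $x+y\in G$.

\begin{lem}\label{lem:dyadic}
For each fixed dyadic rational $q\in[-1,1]$, the code $f(q)$ is simple.
\end{lem}
\begin{proof}
It suffices to show that, for $0<q\le1/2$, if $f(2q)$ is simple then so is $f(q)$.
We have $f(2v)\preceq f(v)$ for $|v|\le1/2$.
By Lemma~\ref{lem:count}(ii), $f(v)\preceq f(2v)$ with at most $N/8$ exceptions.
For $u\in G\cap[-1/2,0]$, put $v=u+q$.
Then $f(2v)=f(2u+2q)\preceq f(u)$.
Hence $f(q)=f(v-u)\preceq f(u)$ for at least $N/4$ values of $u$.
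Now apply Lemma~\ref{lem:count}(i) with $w=f(u)$.
\end{proof}

\begin{lem}\label{lem:extend}
Fix a dyadic $q\in(0,1]$.
If $y\preceq f(y)$ for all $y\in G$ with $|y|\le q$, then $x\preceq f(x)$ and $f(x)\preceq x$ for all $x\in G$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:dyadic}, we can subtract from $x$ a nearby multiple of $q$, working on the codes.
This gives $x\preceq f(x)$ for every $x$.
By Lemma~\ref{lem:count}(ii), $f(v)\preceq v$ for all but $N/8$ points $v$.
Given $x$, there are at least $N/2$ points $v$ such that $v$ and $x+v$ are in $G$ and neither is exceptional.
For each of them, $f(x)=f((x+v)-v)\preceq(x,v)$.
Lemma~\ref{lem:count}(i) with $w=v$ gives $f(x)\preceq x$.
\end{proof}

\subsection{Comparing Encodings}

We first reduce $\M$ to subtraction and one unary map.

In case (a), take a map $\varphi\in\M$ that is not affine.
Its Hessian is nonzero at some interior point $p$ with dyadic coordinates and $|\varphi(p)|<1$.
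There is a vector $v\in\{0,1\}^k$ along which the second derivative at $p$ is nonzero.
Put $h(x)=\varphi(p+xv)$ and $\hh(x)=\varphi_n(p+xv)$.
In case (b), let $\xi$ be a transcendental slope, say the $i$th slope of $\varphi$.
Put $h(x)=\xi x$ and $\hh(x)=\varphi_n(xe_i)-\varphi_n(0)$, where $e_i$ is the $i$th coordinate vector.

Fix $J=[-\epsilon,\epsilon]$ with $\epsilon\le1/4$ a small dyadic number, so that $h$ is defined on $J$ and $|h|\le1-2\epsilon$ there.
In case (a), we also require $h''\ne0$ on $J$.
In both cases, for $x,y\in J\cap G$,
\[
|\hh(x)-h(x)|\le2\rho,\qquad \hh(x)-y\in G,\qquad f(\hh(x))\preceq f(x).
\]
The last relation uses Lemma~\ref{lem:dyadic}, and holds for every $c$-admissible $f$.

\begin{defn}
Let $\pi$ be an injective partial map from $G$ to $G$.
It \emph{respects} $(x,y)$ if $x,y,\pi x,\pi y\in J$ and
\[
\pi(x-y)=\pi x-\pi y,\qquad \pi(\hh(x)-y)=\hh(\pi x)-\pi y,
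\]
with all the values defined.
For $K\ge2$, we call $\pi$ a \emph{$K$-symmetry on} $B\subset J\cap G$ if it respects at least $N^2/K$ pairs in $B\times B$.
\end{defn}

\begin{lem}\label{lem:compare}
Let $B$ contain at least a tenth of $J\cap G$.
There is an injection $g:G\to\{0,1\}^*$ whose whole table is simple and such that $\pi=g^{-1}\circ f$ is a $2^{O(c)}$-symmetry on $B$.
The constants do not depend on $B$.
\end{lem}
\begin{proof}
For a $c$-admissible $g$ and a set $B'$ containing at least a tenth of $J\cap G$, let
\[
T(g,B')=\bigl\{\bigl(g(x),\,g(y),\,g(x-y),\,g(\hh(x)-y)\bigr):x,y\in B'\bigr\}.
\]
The first two entries have complexity at most $n+c$, and the last two have complexity $O(c)$ given the first two.
So all these sets lie in one set of size $2^{Lc}N^2$, for a constant integer $L$.
Each has $|B'|^2$ elements, and hence density at least $\delta=2^{-L'c}$, for a constant integer $L'$.

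Given $n$ and $c$, we can enumerate the pairs $(g,B')$.
Keep a pair if its set meets the set of each previously kept pair in fewer than $\delta^22^{Lc}N^2/4$ elements.
By Lemma~\ref{lem:count}(iii), only $2^{O(c)}$ pairs are kept, so each kept $g$ is simple.

Whether or not $(f,B)$ is kept, $T(f,B)$ meets some kept $T(g,B')$ in at least $2^{-O(c)}N^2$ elements.
Each common element comes from a different pair in $B\times B$, and $g^{-1}\circ f$ respects that pair.
\end{proof}

The following two statements do not involve computation.

\begin{prop}\label{prop:curved}
Suppose that $h$ is $C^3$ and $h''\ne0$ on $J$.
There is an $L$, depending only on $h$ and $J$, such that every $K$-symmetry on $B$ satisfies $|\pi x-x|\le K^L\rho$ for some $x\in B$.
\end{prop}

\begin{prop}\label{prop:trans}
Suppose that $h(x)=\xi x$ with $\xi$ transcendental.
For each $K$ there is an $L$, independent of $n$, such that every $K$-symmetry is within $L\rho$ of some affine function on at least $N/L$ points of $J$.
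\end{prop}

\subsection{Reading a Code}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a)]
Let $B$ be the set of $x\in J\cap G$ with $C(x\mid f(x))>L_1c$, where $L_1$ is a large constant.
Suppose that $B$ contains a tenth of $J\cap G$.
Lemma~\ref{lem:compare} and Proposition~\ref{prop:curved} give a simple $g$ and an $x\in B$ with
\[
|g^{-1}(f(x))-x|\le2^{O(c)}\rho.
\]
Then $x\preceq f(x)$ with a constant independent of $L_1$, which is a contradiction.

So $B$ contains less than a tenth of $J\cap G$.
Let $y\in G$ with $|y|\le\epsilon$.
For at least a quarter of the points $v\in J\cap G$, both $v$ and $v+y$ lie in $J\setminus B$.
From $f(y)$ and $f(v)$ we obtain $f(v+y)$, then $v$ and $v+y$, and so $y$.
Lemma~\ref{lem:count}(i) gives $y\preceq f(y)$, and Lemma~\ref{lem:extend} completes the proof.
\end{proof}

\begin{proof}[Proof of finiteness in Theorem~\ref{thm:main}(b)]
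In this proof the constants may depend on $c$.
Apply Lemma~\ref{lem:compare} with $B=J\cap G$, and then Proposition~\ref{prop:trans}.
We get a set $A$ of $\Omega(N)$ points on which
\[
\pi x\preceq f(x),\qquad \pi x=\lambda x+\mu+O(\rho).
\]
Since $\pi$ is injective and $n$ is large, $|\lambda|=\Omega(1)$.

Apply Lemma~\ref{lem:count}(iii) to the translates $A+jy$.
It gives a constant $m$, which we take to be a power of two, with the following property.
For every $y\in G$ with $|y|\le1/m$, there is a $j\in\{1,\dots,m\}$ such that $x,x+jy\in A$ for $\Omega(N)$ values of $x$.
For such an $x$, the codes $f(y)$ and $f(x)$ yield $f(x+jy)$, and hence
\[
\pi(x+jy)-\pi x=\lambda jy+O(\rho).
\]
By Lemma~\ref{lem:count}(i), $\lfloor\lambda yN\rfloor\preceq f(y)$.
Taking $y=1/m$ and using Lemma~\ref{lem:dyadic}, we see that $\lfloor\lambda N\rfloor$ is simple.
Division now gives $y\preceq f(y)$ for all $|y|\le1/m$, and Lemma~\ref{lem:extend} applies.
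\end{proof}

\subsection{The Euclidean Plane}

We return to the structure maps of \cite{Ishikawa}, identifying points with vectors.
Products and lengths are rounded toward zero to multiples of $\rho$.

\begin{cor}\label{cor:plane}
Let $f$ be an injective encoding of $G$ with $C(f(x))\le n+c$ for all $x$, and let $g:G^2\to\{0,1\}^*$ be any map.
Suppose that
\[
C(g(u-v)\mid g(u),g(v)),\qquad C(g(xv)\mid g(v),f(x)),\qquad C(f(|v|)\mid g(v))
\]
are at most $c$ whenever the rounded results are in range.
Let $z=(g(e_1),g(e_2))$.
Then $C(g(v)\mid v,z)$ and $C(v\mid g(v),z)$ are $O(c)$ for all $v\in G^2$.
\end{cor}
\begin{proof}
The proof of Theorem~\ref{thm:main}(a) is unchanged if a string $z$ is added to every condition, and its constants do not depend on $z$.
We add it here.

Put $F(x)=(\operatorname{sign}x,f(|x|))$.
By the three hypotheses, $g(xe_i)\preceq F(x)\preceq g(xe_i)$ for $i=1,2$.
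It follows that $F$ is $O(c)$-admissible for $\{\sub,1,x\mapsto x^2\}$.
So $F(x)\preceq x\preceq F(x)$, and one subtraction gives $g(v)\preceq v$.

Conversely, given $g(v)$, subtract a vector in $\frac14\Z^2$ to get the code of a vector $u$ with $|u|\le1/4$.
We can obtain and decode the rounded lengths of $u$ and $u-e_i/2$.
These determine $u_i=|u|^2-|u-e_i/2|^2+1/4$ to within $O(\rho)$.
\end{proof}

The condition $z$ fixes the coordinate frame, which the three maps cannot distinguish from a rotated one.

\section{Approximate Symmetries}\label{sec:sym}

It remains to prove the two propositions.
We write $a\lesssim b$, or $b\gtrsim a$, for $a\le K^Lb$, where $L$ depends only on $h$ and $J$.

\subsection{The Graph of a Symmetry}

We use three standard facts \cite[Chapters 2 and 6]{TV}.
\begin{enumerate}[i)]
\item \emph{Walks of length three.} Suppose that a bipartite graph has at most $N$ vertices on each side and at least $N^2/K$ edges. Then there are sets $X$ and $Y$ on the two sides, each of size $\gtrsim N$, such that every $x\in X$ is joined to every $y\in Y$ by $\gtrsim N^2$ walks of length three.
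\item \emph{Pl\"unnecke--Ruzsa.} If nonempty finite subsets of an abelian group satisfy $|P+Q|\le a|Q|$, then $|kP-lP|\le a^{k+l}|Q|$.
\item \emph{Covering.} If $|P+Q|\le a|Q|$ and $|Q|>0$, then $P$ is covered by at most $a$ translates of $Q-Q$. This also holds for compact plane sets, with area in place of cardinality: take a maximal disjoint family of sets $p+Q$ with $p\in P$.
\end{enumerate}

Let $\pi$ be a $K$-symmetry on $B$, and put
\[
\alpha(x)=(x,\;\pi x-x),\qquad \beta(x)=(\hh(x),\;\hh(\pi x)-\hh(x)).
\]
The set $\Gamma$ of all values of $\alpha$ has at most $2N+1$ elements.
If $(x,y)$ is respected, then $\alpha(x)-\alpha(y)$ and $\beta(x)-\alpha(y)$ lie in $\Gamma$.

Apply i) to the graph of respected pairs in $B\times B$, obtaining $X,Y\subset B$.
A walk $x,y',x',y$ gives
\[
\alpha(x)-\alpha(y)=(\alpha(x)-\alpha(y'))-(\alpha(x')-\alpha(y'))+(\alpha(x')-\alpha(y)),
\]
and the same identity with $\beta(x)$ in place of $\alpha(x)$.
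Put $A=\alpha(X)\cup\beta(X)$.
Each element of $A-\alpha(Y)$ is thus represented by $\gtrsim N^2$ triples from $\Gamma$, and so $|A-\alpha(Y)|\lesssim N$.
By ii), the symmetric set $H=A-A$ satisfies
\begin{equation}\label{eq:small}
|kH|\lesssim N\quad\text{for each fixed }k.
\end{equation}
If $P\subset kH$ lies on a vertical line, then $P+\alpha(X)$ has $|P||X|$ elements and lies in a translate of $(k+1)H$.
Therefore
\begin{equation}\label{eq:fiber}
\text{each vertical line contains }\lesssim1\text{ points of }kH.
\end{equation}

\subsection{Curved Maps}

The idea is to magnify the displacement $\pi x-x$ until it has size one, and then to linearize $h$.
The resulting Jacobian matrices nearly preserve a small piece of $H$.
We show that this forces them to be nearly scalar, which is impossible when the displacement has size one.

\begin{proof}[Proof of Proposition~\ref{prop:curved}]
Let $t$ be a median of $|\pi x-x|$ over $X$, and let $X_t=\{x\in X:|\pi x-x|\le t\}$.
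Put $\eta=K^{-L_0}$ for a large constant $L_0$.
No exponent hidden in $\lesssim$ will depend on $L_0$.
It suffices to prove $t<\rho\eta^{-3}$.
Suppose instead that $t\ge\rho\eta^{-3}$.
Since $t\le1$, we then have $N\ge\eta^{-3}$.

\medskip\noindent\emph{Step 1: covering $H$ by boxes.}
An \emph{$r$-box} is a closed axis-parallel rectangle of width $r$ and height $tr$.
Fix $r\in\{\eta,\eta^2\}$.
We claim that some $r$-box contains $\gtrsim rN$ points of $H$.

By \eqref{eq:small} and Lemma~\ref{lem:count}(iii), there is an $m\lesssim1$ such that, among any $m$ sets $\alpha(X_t)+u$ with $u\in H$, two share $\gtrsim N$ points.
So among any $m$ points of $H$, two have a difference $(d,e)$ that equals $\alpha(x+d)-\alpha(x)$ for $\gtrsim N$ values of $x$ with $x,x+d\in X_t$.
Call such a difference \emph{popular}.

Let $(d,e)$ be popular, with $d\ne0$ and $|e|\le tr$.
Consider the corresponding points $\beta(x+d)-\beta(x)$ of $H$.
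The first coordinate is
\[
h(x+d)-h(x)+O(\rho)=O(|d|).
\]
The derivative of $x\mapsto h(x+d)-h(x)$ has constant sign and absolute value at least $|d|\min|h''|$.
So each first coordinate comes from $O(1/|d|)$ values of $x$, and there are $\gtrsim|d|N$ distinct points.
For the second coordinate, write $h(u')-h(u)=(u'-u)\,h[u,u']$; the divided difference $h[\cdot,\cdot]$ is Lipschitz on $J^2$.
With $z=\pi x-x$, the second coordinate is
\[
(z+e)\,h[x+d,\pi x+d+e]-z\,h[x,\pi x]+O(\rho)=O(|e|+t|d|+\rho).
\]
Since $\rho\le tr$, all these points lie in $O(1)$ boxes of width $\max(|d|,r)$.
Hence there is a $\kappa\gtrsim1$, independent of $(d,e)$, such that
\begin{equation}\label{eq:rich}
\text{some }\max(|d|,r)\text{-box contains at least }\kappa|d|N\text{ points of }H.
\end{equation}

A translate of $\alpha(X_t)$ lies in $H$ and in two $1$-boxes.
Decreasing $\kappa$, we may thus assume that some $1$-box contains at least $\kappa N$ points of $H$.
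Let $p\in[r,1]$ be least such that some $p$-box contains at least $\kappa pN$ points of $H$.
Cut this box into at most $4p/r$ rectangles of width $p/2$ and height at most $tr$.
One of them contains at least $\kappa rN/4$ points of $H$.
By \eqref{eq:fiber}, these have $\gtrsim rN$ distinct first coordinates, all in $\rho\Z$.
As $rN\ge1/\eta$ and $L_0$ is large, we can choose $m$ of the points with first coordinates $\gtrsim r$ apart.
We get a popular difference with
\[
r\lesssim|d|\le p/2,\qquad |e|\le tr.
\]
If $|d|\ge r$, then \eqref{eq:rich} contradicts the choice of $p$.
So $|d|<r$, and \eqref{eq:rich} proves the claim.

Let $Q$ be the set of points given by the claim, and let $P$ be the part of $kH$ in a vertical strip of width $r$.
By \eqref{eq:fiber}, $|P+Q|\lesssim rN\lesssim|Q|$.
Covering gives, for fixed $k$ and $r\in\{\eta,\eta^2\}$:
\begin{equation}\label{eq:cover}
\begin{gathered}
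\text{the part of $kH$ in any vertical strip of width $r$}\\
\text{is covered by $\lesssim1$ $r$-boxes.}
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2: linearization.}
By \eqref{eq:cover}, we can divide $X$ into $\lesssim1/\eta$ cells, each mapped by $\alpha$ into one $\eta$-box.
Discard the cells with less than a quarter of the average size.
This removes at most a quarter of $X$, and each remaining cell has $\gtrsim\eta N$ points.
Choose a remaining point $x_*$ with $T=|\pi x_*-x_*|\ge t$.
Let $X_0$ be the set of remaining points with $|\pi x-x|\le T$.
Then $x_*\in X_0$ and $|X_0|\ge|X|/4$.

From now on, divide all second coordinates by $T$, keeping the names $\alpha,\beta,H$.
An $r$-box now fits in a square of side $r$.
Define
\[
\Phi(x,v)=\Bigl(h(x),\;\frac{h(x+Tv)-h(x)}{T}\Bigr)
\]
on the convex set where $x\in J$, $x+Tv\in J$, and $|v|\le2$.
Since $h$ is $C^3$ and $T\le1$, its first and second derivatives are $O(1)$.
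Its Jacobian at $\alpha(x)$, for $x\in X_0$, is
\[
\Lambda_x=h'(x)\,I+\frac{h'(\pi x)-h'(x)}{T}\,E,
\qquad E=\begin{pmatrix}0&0\\1&T\end{pmatrix}.
\]
This is lower triangular, with diagonal entries $h'(x)$ and $h'(\pi x)$.
We have $\beta=\Phi\circ\alpha+O(\rho/T)$ and $\rho/T\le\eta^3$.
So for $y$ in the cell of $x\in X_0$,
\begin{equation}\label{eq:taylor}
\beta(y)-\beta(x)=\Lambda_x(\alpha(y)-\alpha(x))+O(\eta^2).
\end{equation}

Let $S_r=[-r,r]^2$, and define
\begin{align*}
W_k&=(kH\cap S_{k\eta})+S_{k\eta^2},\\
V_x&=\{\alpha(y)-\alpha(x):y\text{ in the cell of }x\}+S_{\eta^2}\qquad(x\in X_0).
\end{align*}
The sets $W_k$ are symmetric, $W_j+W_k\subset W_{j+k}$, and $V_x\subset W_1$.
By \eqref{eq:cover}, for fixed $k$ the set $W_k$ has area $\lesssim\eta^3$, and its intersection with any vertical line is covered by $\lesssim1$ segments of length $\eta^2$.
A remaining cell contains $\gtrsim1/\eta$ points that are $3\eta^2$ apart, so $V_x$ has area $\gtrsim\eta^3$.
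By covering,
\begin{equation}\label{eq:W}
W_k\text{ is covered by }\lesssim1\text{ translates of }V_x-V_x\subset W_2.
\end{equation}

\medskip\noindent\emph{Step 3: tame matrices.}
Call a matrix $\Lambda$ \emph{tame} if $\Lambda W_2$ is covered by $\lesssim1$ translates of $W_2$.
We will combine the following rules only a bounded number of times, so the hidden exponents stay bounded.
\begin{enumerate}[(T1)]
\item Sums, differences, and products of tame matrices are tame. This follows from \eqref{eq:W} with $k=4$.
\item The identity is tame. So is a matrix of norm $\lesssim\eta$, since $S_{\eta^2}\subset W_2\subset S_{4\eta}$.
\item If $\Lambda$ is tame and $|\det\Lambda|\gtrsim1$, then $\Lambda^{-1}$ is tame. Indeed, $W_2+\Lambda W_1$ has area $\lesssim\eta^3$, while $\Lambda W_1$ has area $\gtrsim\eta^3$. So $W_2$ is covered by $\lesssim1$ translates of $\Lambda W_2$.
\item $\Lambda_x$ is tame for $x\in X_0$. Indeed, \eqref{eq:taylor} gives $\Lambda_xV_x\subset W_k$ for a constant $k$, and we apply \eqref{eq:W} to $W_2$ and $W_{2k}$.
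\item If $bE$ is tame, then $|b|\lesssim\eta$.
\end{enumerate}
To see (T5), let $y$ run through the cell of some $x\in X_0$.
Then
\[
bE(\alpha(y)-\alpha(x))=(0,\;b(\pi y-\pi x)).
\]
For $b\ne0$, these are $\gtrsim\eta N$ points at least $|b|\rho$ apart, because $\pi$ is injective.
They lie in $\lesssim1$ vertical segments of length $\eta^2$.
One segment contains $\gtrsim\eta N$ of them, and this number is at least two because $L_0$ is large.
Hence $|b|\rho\cdot\eta N\lesssim\eta^2$, as required.

\medskip\noindent\emph{Step 4: the Jacobians are nearly scalar.}
We claim that for each $s\in[0,1)$ there is a tame matrix $sI+\psi(s)E$ with $|\psi(s)|\lesssim1$.

The $\rho$-neighborhood $U$ of $h'(X_0)$ has measure $\gtrsim1$ and lies in a bounded interval.
So there is an $m'\lesssim1$ such that, for any $x_1,\dots,x_{m'}\in X_0$, two of the sets $U+sh'(x_i)$ meet.
Choose the $x_i$ greedily so that
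\[
|x_i-x_j|\gtrsim1,\qquad |\pi x_i-\pi x_j|\gtrsim1\qquad(i\ne j).
\]
This is possible because $\pi$ is injective: for a required separation $\sigma\ge\rho$, each choice excludes at most $6\sigma N$ points.
We obtain $i\ne j$ and $y,z\in X_0$ with
\[
h'(y)-h'(z)=s\,(h'(x_i)-h'(x_j))+O(\rho).
\]
Both diagonal entries of $\Lambda_{x_i}-\Lambda_{x_j}$ have absolute value $\gtrsim1$.
Thus
\[
(\Lambda_y-\Lambda_z)(\Lambda_{x_i}-\Lambda_{x_j})^{-1}
\]
is tame and has norm $\lesssim1$.
Since $E^2=TE$, it is a linear combination of $I$ and $E$.
The coefficient of $I$ is its upper left entry, which differs from $s$ by $\lesssim\rho$.
By (T1) and (T2), we can correct this coefficient to $s$.
This proves the claim.

By (T1), the matrix $(2\psi(s)-\psi(\{2s\}))E$ is tame.
So (T5) gives $|2\psi(s)-\psi(\{2s\})|\lesssim\eta$, uniformly in $s$.
Taking suprema, we get $\sup|\psi|\lesssim\eta$.

Finally, write $\Lambda_{x_*}=aI+bE$.
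Here $a=O(1)$, and $|b|\ge\min|h''|$ by the definition of $T$.
The matrix $(b-\psi(\{a\}))E$ is tame, so $|b|\lesssim\eta$.
For large $L_0$ this is a contradiction.
\end{proof}

\subsection{Transcendental Slopes}

Here $K$ is fixed, and the constants may depend on it.
We use the following case of the structure theorem for approximate homomorphisms \cite[Appendix C]{GTZ}.
\begin{quote}
Let $F$ map a set of integers in $[-N,N]$ to $\R/\Z$.
Suppose that its graph contains at least $\delta N^3$ solutions of $p_1+p_2=p_3+p_4$.
Then there are $r=O_\delta(1)$ and reals $b,a_j,\theta_j$ such that
$F(k)=b+\sum_{j\le r}a_j\{\theta_jk\}+O_\delta(1/N)$ modulo $1$ for $\Omega_\delta(N)$ values of $k$.
\end{quote}

\begin{proof}[Proof of Proposition~\ref{prop:trans}]
For functions, write $F\approx F'$ if all values of $F-F'$ are within $O(\rho)$ of a set of $O(1)$ numbers.
A \emph{bracket sum} is an expression
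\[
\Psi(x)=\sum_{j\le r}a_j\{\theta_jx\}\qquad(x\in\R)
\]
with $r=O(1)$.
It satisfies $\Psi(x+y)\approx\Psi(x)+\Psi(y)$.

By \eqref{eq:small} and Cauchy--Schwarz, $\alpha(X)$ contains $\Omega(N^3)$ solutions of $p_1+p_2=p_3+p_4$.
Apply the quoted theorem to $k\mapsto\pi(k\rho)\bmod1$ on $NX=\{Nx:x\in X\}$.
Since
\[
a\{\theta x\}\equiv\{\lfloor a\rfloor\theta x\}+\{a\}\{\theta x\}\pmod1,
\]
we may take all $a_j\in[0,1]$.
The integer lost by working modulo $1$ then takes $O(1)$ values.
So $\pi\approx\Psi$ on a set $X'\subset X$ of $\Omega(N)$ points, for a bracket sum $\Psi$.

We adjust $\Psi$ without changing it on $\rho\Z$.
Reduce each $\theta_j$ modulo $N$ to $[0,N)$, and replace $\{\theta_jx\}$ by $\{\theta_jx\}-\theta_j\rho\{Nx\}$.
Now $\Psi$ vanishes on $[0,\rho)$, and so $\Psi(x+O(\rho))\approx\Psi(x)$.

By \eqref{eq:small} and covering, $\beta(X')$ lies in $O(1)$ translates of $\alpha(X')-\alpha(X')$.
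Thus for each $x\in X'$ there are $y,z\in X'$ with
\[
\hh(x)=y-z+w,\qquad \hh(\pi x)=\pi y-\pi z+w',
\]
where $(w,w')$ takes $O(1)$ values.
It follows that
\begin{equation}\label{eq:commute}
\xi\Psi(x)\approx\hh(\pi x)\approx\Psi(y)-\Psi(z)\approx\Psi(\hh(x))\approx\Psi(\xi x).
\end{equation}
The relation $\xi\Psi(x)\approx\Psi(\xi x)$ extends to $X'+[0,\rho)$, a set of measure $\Omega(1)$.

Suppose that the proposition is false.
Take a counterexample for each $L=1,2,\dots$, and fix a nonprincipal ultrafilter on these indices.
All the data above become sequences, and we may assume that $r$ is constant.
Limits and bounds are now understood along the ultrafilter.
Let $\V$ be the vector space of real sequences modulo bounded ones.
To a sequence of bracket sums, assign the \emph{symbol}
\[
\sigma(\Psi)=\sum_j\theta_j\otimes Na_j\;\in\;\V\otimes_\Q\V.
\]

Let $\omega_1,\dots,\omega_s$ represent a basis of the free abelian subgroup of $\V$ generated by the $\theta_j$.
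Write $\theta_j=\sum_lk_{jl}\omega_l+\epsilon_j$, with integers $k_{jl}$ and bounded $\epsilon_j$.
For $|x|\le1$, the number $\{\theta_jx\}-\sum_lk_{jl}\{\omega_lx\}-\epsilon_jx$ is a bounded integer.
Hence, for suitable sequences $\lambda$ and $b_l$,
\begin{equation}\label{eq:normal}
\Psi(x)\approx\lambda x+\sum_lb_l\{\omega_lx\},\qquad
\sigma(\Psi)=\sum_l\omega_l\otimes Nb_l.
\end{equation}
There are two possibilities, for any sequence of bracket sums.
\begin{enumerate}[i)]
\item If $\sigma(\Psi)=0$, then every $Nb_l$ is bounded, and $\Psi(x)\approx\lambda x$ on $[-1,1]$.
\item If $\sigma(\Psi)\ne0$, then $\Psi\approx0$ cannot hold on a subset of $[-1,1]$ of measure $\Omega(1)$.
\end{enumerate}
To prove ii), note that every nontrivial integer combination of the $\omega_l$ tends to infinity in absolute value.
By Weyl's criterion, for uniform $x\in[-1,1]$, the distribution of $(x,\{\omega_1x\},\dots,\{\omega_sx\})$ tends to the uniform distribution on $[-1,1]\times[0,1]^s$.
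Let $b$ be the largest of $|\lambda|$ and the $|b_l|$, so that $\rho/b\to0$.
Then $(\lambda x+\sum_lb_l\{\omega_lx\})/b$ converges in distribution to a nonzero linear form of the uniform vector.
This limit has no atoms.
So the probability of falling in $O(1)$ intervals of length $O(\rho/b)$ tends to zero.

Apply ii) to $\Psi(\xi x)-\xi\Psi(x)$.
By \eqref{eq:commute}, its symbol vanishes:
\[
(\xi\otimes1-1\otimes\xi)\,\sigma(\Psi)=0.
\]
As $\V$ is a vector space over $\Q(\xi)$, the module $\V\otimes_\Q\V$ is free over $\Q(\xi)\otimes_\Q\Q(\xi)$.
Because $\xi$ is transcendental, this ring is a localization of a polynomial ring in two variables.
It is therefore a domain, in which $\xi\otimes1-1\otimes\xi\ne0$.
So $\sigma(\Psi)=0$.
By i), $\pi$ is within $O(\rho)$ of an affine function on $\Omega(N)$ points.
This contradicts the choice of the counterexamples.
\end{proof}

\section{Hiding Information from Affine Maps}\label{sec:hide}

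We now reverse the last argument: a tensor that is nearly annihilated by $\xi\otimes1-1\otimes\xi$ produces an encoding far from binary notation.

Suppose that all maps in $\M$ are affine.
Their coefficients are computable reals.
Let $\F\subset\R$ be the field generated by the slopes.
For $\xi\in\F$, put $\partial_\xi=\xi\otimes1-1\otimes\xi\in\F\otimes_\Q\F$.
The \emph{rank} of a tensor is the least number of terms $p\otimes q$ that add up to it.

\begin{lem}\label{lem:tensor}
For each $\delta>0$, there is a tensor $\Delta=\sum_{i=1}^mu_i\otimes v_i$, with $m\ge1$ and each of the families $(u_i)$ and $(v_i)$ linearly independent over $\Q$, such that $\partial_\xi\Delta$ has rank at most $\delta m$ for every slope $\xi$.
If all slopes are algebraic, we can take $\delta=0$.
\end{lem}
\begin{proof}
Write $\F=\F_0(\gamma)$, where $\F_0=\Q(\tau_1,\dots,\tau_s)$, the $\tau_i$ are algebraically independent, and $\gamma$ has degree $r$ over $\F_0$.
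Let
\[
\Delta_R=\sum_{\nu\in\{0,\dots,R-1\}^s}\tau^\nu\otimes\tau^{-\nu}.
\]
The product $\partial_{\tau_i}\Delta_R$ telescopes and has rank at most $2R^{s-1}$.
We have the identities
\[
\partial_{\xi+\zeta}=\partial_\xi+\partial_\zeta,\quad
\partial_{\xi\zeta}=(\xi\otimes1)\partial_\zeta+(1\otimes\zeta)\partial_\xi,\quad
\partial_{1/\xi}=-(\xi^{-1}\otimes\xi^{-1})\partial_\xi.
\]
They show that $\partial_\xi\Delta_R$ has rank $O(R^{s-1})$ for each fixed $\xi\in\F_0$.

Factor the minimal polynomial of $\gamma$ as $\sum_j\mu_jY^j=(Y-\gamma)\sum_{j<r}a_jY^j$.
Each $a_j$ is a monic polynomial in $\gamma$ of degree $r-1-j$, so the $a_j$ form a basis over $\F_0$.
For $\Delta'=\sum_{j<r}\gamma^j\otimes a_j$, we have
\[
\partial_\gamma\Delta'=\sum_j\gamma^j\otimes\mu_j=-\sum_j(\gamma^j\otimes1)\,\partial_{\mu_j}.
\]
Take $\Delta=\Delta_R\Delta'$.
It has $m=rR^s$ terms, with independent left factors and independent right factors.
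The rank of $\partial_\xi\Delta$ is $O(R^{s-1})$ for $\xi\in\F_0$ and for $\xi=\gamma$, and hence for each fixed $\xi\in\F$.
A large $R$ therefore suffices.
If $s=0$, then $\partial_\xi=0$ on $\F_0=\Q$, and the same computation gives rank zero.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(b) and (c)]
Fix $\delta$ and $\Delta$ as in the lemma.
Constants may depend on $\M$ and $\Delta$.
Let $w\ge1$ be an integer and $M=2^w$.
Put
\[
[t]=\lfloor M\{t\}\rfloor,\qquad \Psi(t)=\sum_{i=1}^m[u_it]\,v_i.
\]
By the independence of the two families and Kronecker's theorem, $\Psi$ takes exactly $M^m$ values, and each is taken throughout some open interval of positive $t$.

Call a quantity \emph{negligible} if it always has the form $z+Mz'$, with $z,z'$ in a finite subset of $\F$ that does not depend on $w$.
The following are negligible:
\begin{enumerate}[i)]
\item $\Psi(t+t')-\Psi(t)-\Psi(t')$;
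\item $\Psi(t)$, when each $u_it$ is at distance less than $1/M$ from an integer;
\item $\Psi(\xi t)-\xi\Psi(t)-\sum_l[p_lt]\,q_l$, where $\xi$ is a slope and $\partial_\xi\Delta=\sum_{l\le\delta m}p_l\otimes q_l$.
\end{enumerate}
The first holds because $[t+t']-[t]-[t']\in\{0,1,-M,1-M\}$.
In the second, each $[u_it]$ is $0$ or $M-1$.
For the third, it is enough to show that $\sum_j[y_jt]z_j$ is negligible for any fixed relation $\sum_jy_j\otimes z_j=0$.
Write $y_j=\sum_lk_{jl}\omega_l$, with integers $k_{jl}$ and $\Q$-independent $\omega_l$.
Then $\sum_jk_{jl}z_j=0$ for each $l$, and $[y_jt]-\sum_lk_{jl}[\omega_lt]$ is negligible.
This proves iii).

Compute from $w$ a positive integer $T$ such that distinct values of $T\Psi$ differ by at least $1$.
Let $B=T\max|\Psi|+1$, and choose $\theta_0>0$ with $\theta_0B|u_i|<1/M$ for all $i$.
Let $n$ be a large odd multiple of $2^w$, so that $w$ can be computed from $n$, and $N\ge B$.
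Rescale $G$ to $\{-N,\dots,N\}$.
Call $\theta\in(0,\theta_0)$ a \emph{key} if $\theta Nbu_i$ is at distance less than $1/M$ from an integer, for all $i$ and all constant terms $b$ of the maps in $\M$.
For a key $\theta$, define
\[
F(x)=x+\lfloor T\Psi(\theta x)\rfloor.
\]
Since $|F(x)-x|\le B$, properties i) and ii) show that $\Psi(\theta F(x))-\Psi(\theta x)$ is negligible.
So the fibers of $F$ have size $O(1)$.
Let $f(x)$ consist of $F(x)$ and the position of $x$ in its fiber.
Then $f$ is injective and $C(f(x))\le n+O(1)$.

Consider a rounded structure map, $y=bN+\sum_i\xi_ix_i+e$ with $|e|\le1$.
By i)--iii),
\[
\Psi(\theta y)=\sum_i\xi_i\Psi(\theta x_i)+Z,\qquad
Z=\sum_{i,l}[p_{il}\theta x_i]\,q_{il}+\text{a negligible term},
\]
where $\partial_{\xi_i}\Delta=\sum_lp_{il}\otimes q_{il}$.
Hence
\[
F(y)=bN+\sum_i\xi_iF(x_i)+TZ+O(1).
\]
Let $k$ be the largest arity in $\M$.
The number $Z$ is specified by at most $k\delta m$ integers of $w$ bits each, and $O(1)$ further bits.
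No knowledge of $\theta$ is needed to use this advice.
So, for every key, $f$ is $(\lceil k\delta mw\rceil+c_0)$-admissible, with $c_0$ independent of $w$, $n$, and $\theta$.

It remains to choose the key.
Fix a positive integer $x_0$ such that $(0,\theta_0x_0)$ contains, for each value of $\Psi$, an open interval on which that value is taken.
By almost periodicity, the set of reals $\Theta$ with all $\Theta bu_i$ at distance less than $1/M$ from integers has bounded gaps.
So, as $n$ grows, the gaps between the numbers $\theta x_0$, for keys $\theta$, tend to zero.
For large $n$, the keys therefore give $2^{mw}$ different values of $F(x_0)$.
One of them has $C(f(x_0)\mid x_0)\ge mw$.
We have proved
\[
D_\M(\lceil k\delta mw\rceil+c_0)\ge mw\qquad\text{for all }w\ge1.
\]
For $\delta>0$, this gives $\liminf_cD_\M(c)/c\ge1/(k\delta)$.
Since $\delta$ is arbitrary, (b) follows.
With algebraic slopes we take $\delta=0$ and get $D_\M(c_0)=\infty$, which is (c).
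\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

What becomes of the objection that encodings are arbitrary?
For the structures considered here, it is valid without qualification exactly when the maps are affine with algebraic slopes.
Such maps can be carried out with bounded advice in encodings that disagree with binary notation by arbitrarily many bits.
Every other structure in our class leaves only a bounded disagreement for each $c$.
Thus Ishikawa's proposal to start from the structure maps also supplies a justification for the usual encoding.

The result has definite limits.
It concerns numbers, points, and their tuples at finite resolution, and says nothing about the infinite subsets measured in \cite{Ishikawa}.
It assumes that the encoding is economical and that subtraction is one of the maps.
In case (b), the proof of finiteness uses compactness and gives no explicit bound, so the exact growth of $D_\M$ in that case remains open.

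\medskip
\noindent\textbf{Conclusion}

\noindent
We classified the finite computable $C^3$ structures on an interval, with subtraction and a unit, by how far they determine Kolmogorov complexity.
One nonlinear map determines it to within a constant multiple of the allowed error $c$.
A transcendental slope determines it with a larger but still finite loss, and algebraic slopes do not determine it.
To return to our opening question: in the Euclidean plane with a given frame, the information in a point is the complexity of its binary coordinates, up to $O(c)$, in every encoding that meets the conditions of Corollary~\ref{cor:plane}.

\end{document}
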